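# Noise Limits of Signal Inpainting from Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing samples of a signal can be restored from its discrete Fourier magnitudes. We determine how much this must amplify noise on the magnitudes. The signals are real, Gaussian and circularly stationary, with a spectrum bounded above and below, and the noise is white and Gaussian. For long signals at low noise, with a missing fraction $0<\alpha<1/2$, we prove that every estimator amplifies the noise power by at least $2(1-\alpha)/(1-2\alpha)$, whatever the fixed loss pattern. For $\alpha\ge1/2$, the amplification is unbounded. The bound is sharp: global least squares attains it when samples are lost independently at random. For finitely many compact gaps and $\alpha<1/2$, least squares remains asymptotically optimal, and the optimal amplification is finite but strictly larger.

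## I. Introduction

Signal inpainting aims at recovering samples that were lost during transmission or storage. Bahrman, Krémé, Magron and Deleforge [1] studied this task when the magnitudes of the unpadded discrete Fourier transform (DFT) are available. They posed it as a constrained least squares problem, which they approached by alternating minimization and convex relaxation. Their supplement [2] proves almost sure uniqueness for a gap shorter than about a third of the signal. Since magnitudes must be estimated in practice, they also measured the signal-to-error ratio (SER) against the signal-to-noise ratio (SNR) of the magnitudes, and observed a linear relation in dB. We ask how far better methods could raise this line.

Earlier analyses fall into three categories. The first treats Fourier phase retrieval with a known background [3], [4]. It provides uniqueness results, and error upper bounds in terms of the singular values of a data-dependent matrix. The second derives Cramér–Rao bounds [5], [6], which concern unbiased estimators at a fixed signal. The third computes the asymptotic minimum error for random measurement matrices. The formula in [7] is proved for matrices with a Gaussian factor, and [8] treats weak recovery for Haar matrices. To our knowledge, the optimal noise amplification for inpainting from DFT magnitudes has not been determined for any loss pattern with a positive missing fraction.

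We focus on the noise model of [1], and on Gaussian signals with independent Fourier coefficients, as used in audio modeling [9]. Assuming a spectrum bounded above and below, we prove a lower bound for every estimator, every loss pattern and every length. For random losses and for compact gaps, with less than half of the signal missing, we then show that the global solution of the problem posed in [1] is optimal for long signals at low noise. Random losses meet the lower bound, and gaps do not.

The constant comes from Wachter's law [10], which is known to describe random Fourier submatrices [11], [12]. In linear analog coding, numerical evidence shows a similar contrast between frames that follow this law and low-pass frames [13].

Section II states the results. Section III proves the lower bound. Section IV establishes a global stability estimate, which Section V uses to analyze least squares. Section VI concludes.

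## II. Problem setting and results

### A. From inpainting to estimation

Let $\Phi$ be the unitary DFT of length $L\ge3$. We write $X=\Phi x$, $E=\Phi e$, and so on. The signal $x\in\mathbb R^L$ is centered, Gaussian and circularly stationary. Its spectrum $S_k=\mathbb E|X_k|^2$ has average $1$ and satisfies $1/K\le S_k\le K$ for a fixed $K$.

The indices are split into an observed set $v$ and a missing set $\bar v$ of size $d$, independently of the signal and the noise. We observe $x_v$ and, as in [1],
$$b=\max(0,|\Phi x|+\sigma\nu),\qquad \nu\sim\mathcal N(0,I_L),$$
with $\nu$ independent of $x$. An estimator $\hat x$ may use $\bar v$, $S$ and $\sigma$. We set
$$\mathrm{MSE}(\hat x)=\mathbb E\|\hat x-x\|^2/\mathbb E d,$$
and denote its minimum by MMSE. In dB, we define $\mathrm{SER}=-10\log_{10}\mathrm{MSE}$ and $\mathrm{SNR}=-10\log_{10}\sigma^2$. The least squares estimator $\hat x_{\rm LS}$ is any measurable choice of global solution of
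$$\min_{x'\in\mathbb R^L}\big\||\Phi x'|-b\big\|^2\quad\text{s.t.}\quad x'_v=x_v .$$

Two loss models receive special attention.

- **Random losses:** each sample is missing independently with probability $\alpha$.
- **Gaps:** $\bar v=\{p:p/L\in A\}$, where $A\subset\mathbb R/\mathbb Z$ is a fixed finite union of intervals of total length $\alpha$.

### B. Results

Let $M=\lfloor L/2\rfloor+1$ and $N=L-M$. Define
$$\kappa(\alpha)=\frac{2(1-\alpha)}{1-2\alpha}\ \text{ for }\alpha<\tfrac12,\qquad \kappa(\alpha)=\infty\ \text{ otherwise}.$$

**Theorem 1.** *Let $\bar v$ be any fixed nonempty set, let $0<\sigma<1$, and put $\eta_\sigma=K\sigma+\frac{\sigma\ln(1/\sigma)}{2(1-\sigma)}$. Every estimator satisfies $\mathrm{MSE}\ge\sigma^2T_*/d$, where $T_*$ is the largest root of*
$$\big(N-d+(1+\eta_\sigma)T\big)\big(M-d+\eta_\sigma T\big)=N^2 .$$
*If $L\to\infty$ and $\sigma\to0$ at any relative speed, with $d/L\to\alpha>0$, then $\liminf\mathrm{MSE}/\sigma^2\ge\kappa(\alpha)$.*

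**Theorem 2.** *Consider random losses or gaps, with $0<\alpha<1/2$. There is a finite constant $\kappa_*$, independent of the spectrum, such that*
$$\lim_{\sigma\to0}\liminf_{L\to\infty}\frac{\mathrm{MMSE}}{\sigma^2}=\lim_{\sigma\to0}\limsup_{L\to\infty}\frac{\mathrm{MSE}(\hat x_{\rm LS})}{\sigma^2}=\kappa_* .$$
*For random losses, $\kappa_*=\kappa(\alpha)$. For gaps, $\kappa_*>\kappa(\alpha)$.*

The smallest asymptotic loss, over all estimators and patterns, is therefore as follows. The noise experiment of [1] uses a fraction of 25%.

| Missing fraction | 10% | 25% | 1/3 | 45% | 50% |
|---|---|---|---|---|---|
| SNR − SER (dB) | 3.52 | 4.77 | 6.02 | 10.41 | ∞ |

### C. Notation

We split $\mathbb R^L=W_0\oplus\dots\oplus W_{M-1}$, where $W_k$ contains the real signals with frequencies $\pm k$. The spaces $W_1,\dots,W_N$ are planes, and the others are lines. The components of $x$ in these spaces are independent isotropic Gaussian vectors. Let $P=P(x)$ be the orthogonal projector onto the span of these $M$ components. In each plane, it projects onto a uniformly random direction, which we call *radial*.

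Let $\Pi$ project onto the space $\mathbb R^{\bar v}$ of signals supported on $\bar v$. Define
$$\Delta(e)=|X+E|-|X|,\qquad u_k=X_k/|X_k|,\qquad (Je)_k=\Re(\bar u_kE_k).$$
The map $\Delta$ is 1-Lipschitz. Its derivative at zero along $\mathbb R^{\bar v}$ is $J$, and $F=J^{\mathsf T}J$ is the restriction of $\Pi P\Pi$ to $\mathbb R^{\bar v}$. For $\eta>0$, put
$$T(\eta)=\mathbb E\operatorname{tr}(F+\eta I)^{-1}.$$
This quantity does not depend on the spectrum.

We write $\|z\|_L=\|z\|/\sqrt L$. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$, all other parameters being fixed. Constants $c,C>0$ may depend on $K$, the loss model, and the parameters $\theta,\rho$ below.

## III. Lower bound

We first apply the van Trees inequality after revealing a rough copy of the signal. Conditioning is a classical way of tightening this inequality [14].

**Lemma 1.** *Every estimator satisfies $\mathbb E\|\hat x-x\|^2\ge\sigma^2T(\eta_\sigma)$.*

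*Proof.* Let $\Sigma$ be the covariance of $x$. Write $x=z+w$, with independent Gaussian terms of covariances $(1-\sigma)\Sigma$ and $\sigma\Sigma$. Reveal $z$ and the unclipped magnitudes $|X|+\sigma\nu$ to the estimator.

Given $(z,x_v)$, the vector $x_{\bar v}$ is Gaussian with precision matrix at most $(K/\sigma)I$. The magnitudes have Fisher information $\sigma^{-2}F$. The van Trees inequality [15] bounds the error matrix below by the inverse of the prior precision plus the mean Fisher information. Hence
$$\mathbb E\|\hat x-x\|^2\ge\sigma^2\,\mathbb E\operatorname{tr}\big(\mathbb E[F\mid z,x_v]+K\sigma I\big)^{-1}.$$
The trace of the inverse is convex, so the bound remains true if we condition only on the Fourier phases of $z$.

In each plane, the angle $\gamma$ between the components of $x$ and $z$ is symmetric and independent of these phases. With $s=\mathbb E\sin^2\gamma$, the conditional mean of $P(x)$ in that plane is $(1-s)P(z)+s(I-P(z))$. The whole conditional mean is therefore at most $P(z)+sI$.

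To compute $s$, write $\gamma=\arg(1+r\zeta)$. Here $\zeta$ is uniform on the unit circle and independent of $r$, and $\mathbb P(r^2>y)=a/(a+y)$ with $a=\sigma/(1-\sigma)$. A series expansion shows that the mean of $(1+r\zeta)/(1+r\bar\zeta)$ over $\zeta$ is $\max(1-r^2,0)$. Thus
$$s=\tfrac12\mathbb E\min(r^2,1)=\frac{\sigma\ln(1/\sigma)}{2(1-\sigma)}.$$
Since $P(z)$ and $P(x)$ have the same law, the lemma follows. ∎

The next step averages exactly over one Fourier phase at a time.

**Lemma 2.** *For fixed $\bar v$ and $\eta>0$, there is a random variable $D\ge1$ such that*
$$N\,\mathbb ED=N-d+(1+\eta)T(\eta),\qquad N-d\le N\,\mathbb ED^{-1}\le M-d+\eta T(\eta).\tag{1}$$

*Proof.* For $1\le k\le N$, restrict a fixed orthonormal basis of $W_k$ to $\bar v$, obtaining a $d\times2$ matrix $B_k$. Let $\omega_k\in\mathbb R^2$ be the radial unit vector. Put $a_k=B_k\omega_k$ and $a_k'=B_k\omega_k^\perp$. Then
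$$F=F_0+\sum_k a_ka_k^{\mathsf T},\qquad I-F=\sum_k a_k'a_k'^{\mathsf T},$$
where $F_0\succeq0$ comes from the lines and has rank at most $M-N$. Define
$$Q=(F+\eta I)^{-1},\quad Q_k=(F-a_ka_k^{\mathsf T}+\eta I)^{-1},\quad \Gamma_k=I_2+B_k^{\mathsf T}Q_kB_k,\quad D_k=\sqrt{\det\Gamma_k}.$$
The Sherman–Morrison formula gives
$$1-a_k^{\mathsf T}Qa_k=\frac1{\omega_k^{\mathsf T}\Gamma_k\omega_k},\qquad 1+a_k'^{\mathsf T}Qa_k'=\frac{\det\Gamma_k}{\omega_k^{\mathsf T}\Gamma_k\omega_k}.$$
The matrix $\Gamma_k$ is independent of $\omega_k$, and the mean of $1/(\omega^{\mathsf T}\Gamma_k\omega)$ over the unit circle is $1/D_k$. The two left-hand sides therefore have expectations $\mathbb ED_k^{-1}$ and $\mathbb ED_k$. Moreover,
$$\sum_k a_k^{\mathsf T}Qa_k=d-\eta\operatorname{tr}Q-\operatorname{tr}QF_0,\qquad \sum_k a_k'^{\mathsf T}Qa_k'=(1+\eta)\operatorname{tr}Q-d,$$
with $0\le\operatorname{tr}QF_0\le M-N$. We obtain (1) by taking $D=D_k$ with $k$ uniformly random. ∎

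*Proof of Theorem 1.* Since $\mathbb ED\,\mathbb ED^{-1}\ge1$, we have
$$\big(N-d+(1+\eta)T(\eta)\big)\big(M-d+\eta T(\eta)\big)\ge N^2,$$
and both factors are positive. Hence $T(\eta_\sigma)\ge T_*$, and Lemma 1 gives the first claim.

Any finite limit point $y$ of $T(\eta_\sigma)/d$ satisfies $(1-2\alpha+2\alpha y)(1-2\alpha)\ge1$, with both factors nonnegative. This forces $\alpha<1/2$ and $y\ge\kappa(\alpha)$. ∎

*Remark.* Theorem 2 cannot extend to all patterns. Suppose that $3\mid L$ and every third sample is missing. Apart from at most two dimensions, $F$ splits into $2\times2$ blocks $\frac13\sum_{i=1}^3\omega_i\omega_i^{\mathsf T}$, with independent uniform angles $\gamma_i$. Each block has trace $1$ and determinant $\frac19\sum_{i<j}\sin^2(\gamma_i-\gamma_j)$, whose reciprocal is not integrable. By Lemma 1, the amplification is unbounded, although $\alpha=1/3$.

## IV. Global stability: statement and proof

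To attain the lower bound, we must exclude distant signals with nearly the same magnitudes.

**Proposition 1.** *Consider random losses or gaps, with $0<\alpha<1/2$, and fix $\theta\in(0,1]$. For every sufficiently small $\delta>0$, w.h.p.,*
$$\|\Delta(e)\|\ge\delta^\theta\|e\|\quad\text{for all }e\in\mathbb R^{\bar v}\text{ with }\|e\|_L\ge\delta .$$

Throughout this section, $\delta$ is small and $\ell=\ln(1/\delta)$. We first show that a violating vector is nearly sparse in frequency, and then exclude such vectors in each loss model. This division follows the treatment of compressible vectors in [16].

### A. Reduction to sparse spectra

Consider an orthogonal sum of $n$ lines and planes. Let $Y$ have independent centered isotropic Gaussian components $Y_k$, with arbitrary positive variances. Put $\Delta_Y(Z)_k=|Y_k+Z_k|-|Y_k|$. For $Z_k\ne0$,
$$\mathbb P\big(|\Delta_Y(Z)_k|\le\tau|Z_k|\big)\le C\tau,\tag{2}$$
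with an absolute constant.

To see this, assume $\tau\le1/4$. Let $y,y'$ be the coordinates of $Y_k+Z_k/2$ along and across $Z_k$, with $y'=0$ on a line. The event implies $2|y|\le\tau(2|y|+2|y'|+|Z_k|)$. Hence $|y|\le\frac83\tau|y'|$ or $|y|\le\frac43\tau|Z_k|$. The first event has probability $O(\tau)$. The second confines a centered Gaussian variable to an interval of length $\frac83\tau|Z_k|$ at distance at least $|Z_k|/6$ from zero, where its density is at most $3/|Z_k|$.

**Lemma 3.** *Fix $\rho<1$ and $\theta\in(0,1]$, and let $\delta$ be small in terms of these. Let $V$ be a subspace with an orthonormal basis $(f_i)$ such that $\sum_i|f_{i,k}|^2\le\rho$ for all $k$. Let $a>0$ and $s\ge\ell+\ln n$. With probability at least $1-\exp(-s)$, every $Z\in V$ satisfying*
$$\delta^3\le\|Z\|/a\le\delta^{-3},\qquad\|\Delta_Y(Z)\|\le\delta^\theta\|Z\|$$
*has norm at most $\delta^{\theta/2}\|Z\|$ outside a set of at most $n\ell^{-5}+Cs/\ell$ components.*

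*Proof.* For a level $\lambda>0$ and $Z\neq0$, define
$$\psi(\lambda)^2=\sum_k\min(|Z_k|^2,\lambda^2),\qquad m=\lceil\psi(\lambda)^2/\lambda^2\rceil,\qquad j_k=\lceil\log_2^+(|Z_k|/\lambda)\rceil .$$
At most $m$ of the $j_k$ are nonzero. Write $|j|=\sum_k j_k$.

*Covering.* Fix $\lambda,m,j$. Let $\Theta$ be the operator on $V$ with quadratic form $\sum_k4^{-j_k}|Z_k|^2$. The class of vectors in $V$ with these parameters lies in the ellipsoid $\langle Z,\Theta Z\rangle\le\lambda^2m$. We have $0\prec\Theta\preceq I$ and $\operatorname{rank}(I-\Theta)\le2m$.

The hypothesis on $V$ does not depend on the basis, so take the $f_i$ to be eigenvectors of $\Theta$. Concavity of the logarithm gives
$$\ln\det\Theta\ge\sum_{i,k}|f_{i,k}|^2\ln4^{-j_k}\ge-\rho|j|\ln4 .$$
By volume comparison, the projection of the ellipsoid onto the range of $I-\Theta$ is covered by $9^m2^{\rho|j|}$ balls of radius $\lambda\sqrt m$. The orthogonal component has norm at most $\lambda\sqrt m$. The class thus has a $4\lambda\sqrt m$-net of at most that size, consisting of its own elements.

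*Union bound.* If a vector of the class has $\|\Delta_Y(Z)\|\le\psi(\lambda)$, then some net point has $\|\Delta_Y\|\le5\lambda\sqrt m$. By (2), a fixed net point satisfies $\mathbb E\exp(-\Delta_Y(Z)_k^2/\lambda^2)\le C2^{-j_k}$ whenever $j_k>0$. By independence and Markov's inequality, the class contains such a vector with probability at most $C^m2^{-(1-\rho)|j|}$.

The sum of $2^{-(1-\rho)|j|/2}$ over all admissible $j$ is at most $\binom nmC^m$. We sum over $j$, over $m$, and over the $O(s)$ powers of two $\lambda\in[\delta^4a/\sqrt n,\delta^{-4}a]$. With probability at least $1-\exp(-s)$, for all these levels and all nonzero $Z\in V$,
$$\|\Delta_Y(Z)\|\le\psi(\lambda)\ \Longrightarrow\ |j|\le C\big(m\ln(3n/m)+s\big).\tag{3}$$

*Iteration.* Take $Z$ as in the statement. Let $\lambda_0$ be the least power of two with $\psi(\lambda_0)\ge\delta^\theta\|Z\|$. Let $\Lambda$ be the largest power of two not exceeding $\delta^{-\theta/20}$. Then (3) applies at each level $\lambda_i=\Lambda^i\lambda_0$, $0\le i\le8$. Let $m_i$ be the corresponding value of $m$.

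At level $\lambda_i$, at most $2|j|/\log_2\Lambda$ components exceed $\sqrt\Lambda\lambda_i$. The others contribute at most $m_i/\Lambda$ to $\psi(\lambda_{i+1})^2/\lambda_{i+1}^2$. Using $m\ln(3n/m)\le m\ln(3\ell^6)+n\ell^{-6}$, we get
$$m_{i+1}\le\frac C\ell\big(m_i\ln(3n/m_i)+s\big)\le\ell^{-3/4}m_i+Cn\ell^{-7}+Cs/\ell .$$
Since $m_0\le n$, this gives $m_8\le n\ell^{-5}+Cs/\ell$. At most $m_8$ components exceed $\lambda_8$. The others have total norm at most $\psi(\lambda_8)\le2\Lambda^8\delta^\theta\|Z\|\le\delta^{\theta/2}\|Z\|$. ∎

### B. Proof of Proposition 1 for random losses

Since $\|\Delta(e)\|\ge\|e\|-2\|x\|$, w.h.p. any violating vector $e$ has $\|e\|_L\le5$.

Apply Lemma 3, conditionally on $\bar v$, to $V=\mathbb R^{\bar v}\subset\bigoplus W_k$, with $a=s=\sqrt L$. Its hypothesis holds w.h.p., because $\sum_i|f_{i,k}|^2=(d/L)\dim W_k\le2d/L$. From $e/\|e\|_L$, we obtain a combination $f$ of at most $2L\ell^{-5}$ real Fourier basis vectors with
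$$\|f\|_L\le1,\qquad\big\|f-e/\|e\|_L\big\|_L\le\delta^{\theta/2},\qquad\|f_v\|^2\le\delta^\theta L .$$

We claim that w.h.p., for all such $f$ and all powers of two $\tau\in[1/\ell,\delta^{-2}]$,
$$\#\{p:|f_p|\ge\tau\}<q:=L/(\tau\ell)^2.\tag{4}$$
We use Maurey's empirical method, as in [17]. By Cauchy–Schwarz, $f$ lies in the convex hull of $2L$ fixed multiples of Fourier basis vectors, with entries bounded by $2\sqrt{L\ell^{-5}}$. Let $g$ be the average of $m=\lceil640L/(\tau^2\ell^4)\rceil$ independent draws from this convex combination. Hoeffding's inequality gives $\mathbb P(|g_p-f_p|>\tau/4)\le2\delta^5$. Some such average is therefore within $\tau/4$ of $f$ at all but $q/100$ indices.

There are at most $\binom{2L+m}m\le\exp(Cq/\ell)$ possible averages. For each, let $O_g=\{p:|g_p|\ge3\tau/4\}$. Since $\alpha<1/2$,
$$\mathbb P\big(|O_g\cap v|<|O_g|/4\big)\le\exp(-|O_g|/8).$$
Thus w.h.p., every $O_g$ of size at least $0.99q$ has at least a quarter of its elements in $v$. If (4) failed, at least $q/5$ indices in $v$ would have $|f_p|\ge\tau/2$. Then $\|f_v\|^2\ge L/(20\ell^2)>\delta^\theta L$, a contradiction.

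Summing (4) over its $O(\ell)$ levels shows that the entries with $|f_p|\le\delta^{-2}$ have total energy at most $CL/\ell$. There are at most $\delta^4L$ other entries.

Fix a $\delta^2$-net, for $\|\cdot\|_L$, of the $\delta^4L$-sparse vectors with $\|\cdot\|_L\le5$. It can be chosen with at most $\exp(C\delta^4\ell L)$ points. By the above, some net point $e'$ satisfies $\|e-e'\|\le C\ell^{-1/2}\|e\|$, and so $\|e'\|_L\ge\delta/2$.

For a fixed $e'$, (2) gives $\mathbb E\|\Delta(e')\|^2\ge c\|e'\|^2$. Also, $\|\Delta(e')\|$ is 2-Lipschitz in $x$. By Gaussian concentration, $\|\Delta(e')\|\ge c\|e'\|$ except with probability $2\exp(-c\delta^2L)$. W.h.p. this holds at all net points with $\|e'\|_L\ge\delta/2$. Hence $\|\Delta(e)\|\ge(c-C\ell^{-1/2})\|e\|>\delta^\theta\|e\|$, so no violating vector exists. ∎

### C. Proof of Proposition 1 for gaps

Here we apply Lemma 3 in short frequency windows.

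*Localization.* Choose $\xi_0\in(0,1/4)$ such that the $\xi_0$-neighborhood $A'$ of $A$ has length below $1/2$. Let $n=\lceil\ell^2\rceil$. Let $V\subset\mathbb C^n$ be the complex span of the vectors $(\exp(-2\pi\mathrm i\,tq/n))_{0\le t<n}$ with $q/n\in A'$. As a real subspace, $V$ satisfies the hypothesis of Lemma 3 with a fixed $\rho<1$.

Take $\varphi_t\propto\binom{n-1}t$, with $\sum_t\varphi_t^2=1$. For $j$ modulo $L$, define
$$Z^j=(\varphi_tE_{j+t})_t,\qquad Y^j=(\varphi_tX_{j+t})_t .$$
For every $e\in\mathbb R^{\bar v}$,
$$\sum_j\|Z^j\|^2=\|e\|^2,\quad\sum_j\|\Delta_{Y^j}(Z^j)\|^2=\|\Delta(e)\|^2,\quad\sum_j\operatorname{dist}(Z^j,V)^2\le\delta^2\|e\|^2.\tag{5}$$
The first two identities are immediate. By Parseval's identity, the third sum equals
$$\frac1n\sum_{q/n\notin A'}\sum_{p\in\bar v}e_p^2\,|\hat\varphi(q/n-p/L)|^2,$$
where $\hat\varphi(\xi)=\sum_t\varphi_t\exp(2\pi\mathrm i\,t\xi)$. On these arguments, $|\hat\varphi|\le\sqrt n\cos(\pi\xi_0)^{n-1}\le\delta$.

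*Exclusion of sparse vectors.* Let $Z'$ have at most $C_0$ nonzero entries, for a constant $C_0$. For large $n$, there are $C_0$ consecutive integers $q$ with $q/n\notin A'$. Each satisfies
$$\Big|\sum_tZ'_t\exp(2\pi\mathrm i\,tq/n)\Big|\le\sqrt n\operatorname{dist}(Z',V).$$
Distinct $n$th roots of unity are at least $4/n$ apart. The Lagrange polynomials on the support of $Z'$ thus have coefficients of $\ell_1$-norm at most $(n/2)^{C_0-1}$. Using them to solve for the entries gives
$$\|Z'\|\le n^{C_0}\operatorname{dist}(Z',V).\tag{6}$$

*Good windows.* Call $j$ *good* if the following three conditions hold:

- its window lies inside $(0,L/2)$ or inside $(L/2,L)$;
- $\|Y^j\|\le1/\delta$;
- the conclusion of Lemma 3 holds for $Y^j$, with exponent $\theta/2$, $a=1$ and $s=20\ell$.

With these parameters, the sparsity in Lemma 3 is bounded by a constant $C_0$. Since $(1+n^{C_0})\delta^{\theta/4}<1$, (6) shows that no $Z\in V$ meets both conditions of that lemma when $j$ is good. We also always have $\|Z\|\le\|\Delta_{Y^j}(Z)\|+2\|Y^j\|$, which covers the case $\|Z\|>\delta^{-3}$. Hence, for good $j$,
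$$\|Z\|\le\delta^3+\delta^{-\theta/2}\|\Delta_{Y^j}(Z)\|\quad\text{for all }Z\in V.\tag{7}$$

Apart from $O(n)$ boundary windows, each $j$ is bad with probability at most $2\delta^{20}$. The variables $\|Y^j\|^2\mathbf 1_{j\text{ bad}}$ then have means $O(\delta^{10})$. They have bounded variances, and each is independent of all but $O(n)$ others. By Chebyshev's inequality, their sum is at most $\delta^8L$ w.h.p.

For good $j$, apply (7) to the projection of $Z^j$ onto $V$. For bad $j$, use $\|Z^j\|\le\|\Delta_{Y^j}(Z^j)\|+2\|Y^j\|$. Minkowski's inequality and (5) give
$$\|e\|_L\le\delta^3+2\delta^4+\delta^{-\theta/2}\big(\|\Delta(e)\|_L+2\delta\|e\|_L\big).$$
If $\|e\|_L\ge\delta$, then $\|\Delta(e)\|\ge\frac12\delta^{\theta/2}\|e\|\ge\delta^\theta\|e\|$. ∎

## V. Optimality of least squares

This section proves Theorem 2.

### A. Limiting spectrum

**Lemma 4.** *In both loss models, there is a probability measure $\mu$ on $[0,1]$ such that, for all $\eta>0$,*
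$$\frac{T(\eta)}{\alpha L}\longrightarrow t(\eta):=\int\frac{d\mu(\lambda)}{\lambda+\eta}.$$
*For random losses, $t(0^+)=\kappa(\alpha)$.*

*Proof.* Let $R=2P-I$. In Fourier coordinates, $(RE)_k=u_k^2E_{-k}$. Since $2F-I$ is the restriction of $\Pi R\Pi$, the first claim follows if $L^{-1}\mathbb E\operatorname{tr}(\Pi R)^q$ converges for every $q\ge1$.

For gaps, let $\chi$ be a Fejér mean of $\mathbf 1_A$ of degree $r$, and let $\Pi'=\operatorname{diag}(\chi(p/L))$. Replacing $\Pi$ by $\Pi'$ changes the normalized trace by at most $q\|\chi-\mathbf 1_A\|_{L^2}+o(1)$. In Fourier coordinates, $\Pi'$ is a convolution of bandwidth $r$ whose coefficients do not depend on $L$. All diagonal entries of $\mathbb E(\Pi'R)^q$ farther than $qr$ from $0$ and $L/2$ therefore share one value, independent of $L$. Letting $L\to\infty$ and then $r\to\infty$ proves convergence.

For random losses, we use a moment argument of the type in [12]. In Fourier coordinates, $\Pi-\alpha I$ has entries $\gamma(k-k')$. These are averages of $L$ independent bounded centered variables, so $\mathbb E|\gamma(j)|^q=O_q(L^{-q/2})$. With cyclic indexing,
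$$\mathbb E\operatorname{tr}\big(R(\Pi-\alpha I)\big)^q=\sum_{k_1,\dots,k_q}\mathbb E\Big[\prod_iu_{k_i}^2\Big]\,\mathbb E\Big[\prod_i\gamma(-k_i-k_{i+1})\Big].$$
The first factor vanishes unless every $k_i\notin\{0,L/2\}$ appears together with $-k_i$. Only $O_q(L^{q/2})$ tuples remain, so the trace is $O_q(1)$.

Since $R^2=I$, $\Pi^2=\Pi$ and $|\operatorname{tr}R|\le2$, the projectors $P$ and $\Pi$ are asymptotically free. For free projectors of traces $1/2$ and $\alpha<1/2$, the compression follows Wachter's law [10], [12]. That is, $y=2\lambda-1$ has density
$$\frac{\sqrt{r^2-y^2}}{2\pi\alpha(1-y^2)}\quad\text{on }[-r,r],\qquad r^2=4\alpha(1-\alpha).$$
By symmetry,
$$t(0^+)=\frac1{\pi\alpha}\int_{-r}^r\frac{\sqrt{r^2-y^2}}{(1-y^2)^2}\,dy=\frac{r^2}{2\alpha\sqrt{1-r^2}}=\kappa(\alpha).\qquad∎$$

### B. Linearization of the global minimizer

Fix a small $\sigma$. Put $\eta=\sigma^{1/17}$ and $\varepsilon=\sigma/\sqrt\eta=\sigma^{33/34}$. We compare the error $\hat e=\hat x_{\rm LS}-x$ with
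$$g=\sigma(F+\eta I)^{-1}J^{\mathsf T}\nu .$$
The map $\nu\mapsto g$ has norm at most $\varepsilon/2$, and $\mathbb E\|g\|^2\le\sigma^2T(\eta)$.

**Lemma 5.** *W.h.p., $h=\hat e-g$ satisfies $\|h\|_L\le\sigma^{1.01}$.*

*Proof.* All estimates below hold w.h.p. Proposition 1, with $\delta=\sigma^2$ and $\theta=1/400$, gives
$$\|e\|_L\le\sigma^2+\sigma^{-1/200}\|\Delta(e)\|_L\quad\text{for all }e\in\mathbb R^{\bar v}.\tag{8}$$
Let $\beta=b-|X|$, so that $|\beta_k|\le\sigma|\nu_k|$. The vector $\hat e$ minimizes $\|\Delta(e)-\beta\|$ over $\mathbb R^{\bar v}$. Comparison with $e=0$ gives $\|\Delta(\hat e)\|\le2\sigma\|\nu\|$. By (8), $\|\hat e\|_L\le\varepsilon$. Also $\|g\|_L\le\varepsilon$, so $\|h\|_L\le2\varepsilon$.

Put $y_k=|G_k|+\sigma|\nu_k|$. Gaussian concentration of the $\ell_4$-norm, conditionally on $x$ and $\bar v$, gives $\sum_ky_k^4\le C\varepsilon^4L$. Define
$$\Omega=\{k:\ |X_k|\ge\varepsilon^{1/4},\ \ y_k+|H_k|\le\varepsilon^{1/2}\}.$$
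The law of large numbers and Markov's inequality give $|\Omega^c|\le C\varepsilon^{1/2}L$. By Cauchy–Schwarz, $\|y\mathbf 1_{\Omega^c}\|_L\le C\varepsilon^{9/8}$.

Now set
$$r=\beta-\Delta(g),\qquad r_0=\sigma\nu-Jg,\qquad U=\Delta(\hat e)-\Delta(g).$$
On $\Omega$, we have $\beta_k=\sigma\nu_k$. Also, for $e\in\{g,h,\hat e\}$ and $k\in\Omega$,
$$|\Delta(e)_k-(Je)_k|\le\frac{|E_k|^2}{2|X_k|}\le\varepsilon^{1/4}|E_k| .$$
On $\Omega^c$, we use the entrywise bounds $|r|,|r_0|\le y$, $|U-\Delta(h)|\le2y$ and $|U-Jh|\le2|H|$. Together, these yield
$$\|r-r_0\|_L+\|U-\Delta(h)\|_L\le C\varepsilon^{9/8},\qquad|\langle r_0,U-Jh\rangle|\le C\varepsilon^{17/8}L.\tag{9}$$

Minimality of $\hat e$ gives $\|r-U\|\le\|r\|$. Since $J^{\mathsf T}r_0=\eta g$ and $\|U\|\le\|h\|$,
$$\tfrac12\|U\|^2\le\langle r-r_0,U\rangle+\langle r_0,U-Jh\rangle+\eta\langle g,h\rangle\le CL\big(\varepsilon^{17/8}+\eta\varepsilon\|h\|_L\big).$$
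Applying (8) to $h$ and using (9), we obtain
$$\|h\|_L^2\le C\sigma^{-1/100}\big(\sigma^{33/16}+\sigma^{35/34}\|h\|_L\big).$$
Both $\frac{33}{32}-\frac1{200}$ and $\frac{35}{34}-\frac1{100}$ exceed $1.01$, which proves the lemma. ∎

We always have $\|\hat e\|\le2\|x\|+2\sigma\|\nu\|$. The exceptional event of Lemma 5 thus contributes $o(L)$ to $\mathbb E\|\hat e\|^2$. Lemmas 1, 4 and 5 now give
$$t(\eta_\sigma)\le\liminf_{L\to\infty}\frac{\mathrm{MMSE}}{\sigma^2}\le\limsup_{L\to\infty}\frac{\mathrm{MSE}(\hat x_{\rm LS})}{\sigma^2}\le\Big(\sqrt{t(\sigma^{1/17})}+\frac{\sigma^{0.01}}{\sqrt\alpha}\Big)^2.\tag{10}$$

This chain also proves finiteness. The function $t$ is decreasing and $\eta_\sigma\le\eta^2$, so for all small $\eta$,
$$\sqrt{t(\eta^2)}\le\sqrt{t(\eta)}+\eta^{0.17}/\sqrt\alpha .$$
Iterating along $\eta,\eta^2,\eta^4,\dots$ shows that
$$\kappa_*:=t(0^+)=\int\lambda^{-1}d\mu(\lambda)<\infty.$$
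Letting $\sigma\to0$ in (10) proves both limits in Theorem 2. Lemma 4 identifies $\kappa_*$ for random losses.

### C. Strict penalty for gaps

It remains to show that, for gaps, the variable $D$ of Lemma 2 does not concentrate. Let $\Lambda=4/(1-2\alpha)$. Since $\mathbb ED^{-1}\le\mathbb P(D\le\Lambda)+1/\Lambda$, (1) gives
$$\mathbb P(D\le\Lambda)\ge(1-2\alpha)/2$$
for large $L$.

For $L/8\le k\le3L/8$, let $e$ be the restriction to $\bar v$ of the unit vector $\sqrt{2/L}\cos(2\pi kp/L)\in W_k$. Put
$$\gamma(j)=\frac1L\sum_{p\in\bar v}\exp(-2\pi\mathrm i\,jp/L).$$
Summing geometric series gives $|\gamma(j)|\le C/|j|$ for $0<|j|\le L/2$. Moreover, $E_j=(\gamma(j-k)+\gamma(j+k))/\sqrt2$ and $\|e\|^2=\alpha+o(1)$. For a fixed integer $r$, the energy of $e$ outside the planes $W_{k-r},\dots,W_{k+r}$ is therefore at most $C/r$.

Consider the event that, in each of these planes, the radial direction has cosine at most $r^{-1/2}$ in absolute value with the component of $e$. It has probability at least $(c/\sqrt r)^{2r+1}$. On this event, $e^{\mathsf T}Fe\le C/r$. Since $\Gamma_k\succeq I_2$ and $e$ is the image under $B_k$ of a unit vector, Cauchy–Schwarz gives
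$$D_k^2\ge e^{\mathsf T}Q_ke\ge\frac{\|e\|^4}{e^{\mathsf T}(F+\eta I)e}\ge\frac{\alpha^2}{2(C/r+\eta)} .$$
Fixing $r$ large yields $\mathbb P(D\ge2\Lambda)\ge c$, uniformly for small $\eta$ and large $L$.

With $D'$ an independent copy of $D$, we deduce
$$\mathbb ED\,\mathbb ED^{-1}=1+\tfrac12\,\mathbb E\frac{(D-D')^2}{DD'}\ge1+c .$$
Insert (1), let $L\to\infty$, and then let $\eta\to0$. This gives
$$(1-2\alpha+2\alpha\kappa_*)(1-2\alpha)\ge1+c,$$
so $\kappa_*>\kappa(\alpha)$. The proof of Theorem 2 is complete. ∎

## VI. Conclusion

We have studied inpainting from noisy Fourier magnitudes for long stationary Gaussian signals at low noise. For a missing fraction $\alpha<1/2$, the least noise amplification over all estimators and loss patterns is exactly $2(1-\alpha)/(1-2\alpha)$. The least squares formulation of [1] attains it for random losses. For compact gaps, this formulation is also optimal, with a strictly larger constant that stays finite for every $\alpha<1/2$.

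These results concern global minimizers, and do not show that the two algorithms of [1] reach them. Finding a closed form for the gap constant is left for future work.
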